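# The Width Cost of Token-Adaptive Mixing: Sharp $L^2$ Separations for Feedforward Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixture of Activations (MoA) lets a feedforward network (FFN) layer reweight a dictionary of activations for each token. Wang et al. (2026) proved that some MoA layers cannot be reproduced by any finite layer with input-independent learnable activations (LA). Their argument detects jumps of derivatives and gives no lower bound on the squared loss. We determine the size of the separation in $L^2$, against layers with unrestricted weights and a separate, arbitrary activation in every neuron. *For one neuron* with gate scale $\lambda$, the best width-$m$ error for their Type-I target is of order $m^{-2}e^{-\Theta(m/\lambda)}$. For a Type-II analogue it is $m^{-7/2}e^{-\Theta(m/\lambda)}$. *For a whole layer* of width $n$, removing the gates at small error $\varepsilon$ takes width $\Theta(n(\lambda\log(1/\varepsilon))^r)$ in the worst case. We find $r$ for every MoA variant with tanh, sigmoid or softmax gates. For tanh and sigmoid gates, ordinary tanh FFNs attain this width up to logarithmic factors.

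## 1 Introduction

The FFN layer of a Transformer usually applies one activation function to every token. Wang et al. [1] studied two alternatives. LA learns a fixed linear combination of activations, and MoA computes the combination from the token. Their main theorem is the strict hierarchy

$$\text{fixed activation}\subsetneq\text{LA}\subsetneq\text{MoA}$$

at every width, for both ReLU-type (Type-I) and SwiGLU-type (Type-II) layers. In the Type-I case, the MoA neuron $\tanh(\lambda x_1)\mathrm{ReLU}(x_2)$ has $W^{1,\infty}$-distance at least $\frac12\tanh\lambda$ from every LA layer. Their Type-II theorem is qualitative.

These statements leave open whether MoA saves any width at a given loss, because a gap in $W^{1,\infty}$ can vanish in $L^2$. For example, the target that separates LA from fixed activations in [1] is a uniform limit of two-neuron $\mathrm{ReLU}^2$ networks:

$$t_++t_+^2=\lim_{h\downarrow0}\Big[\tfrac1{2h}(t+h)_+^2+\big(1-\tfrac1{2h}\big)t_+^2\Big].$$

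They also leave open whether a richer dictionary could replace the gates, and whether the advantage accumulates over neurons that share the same gates.

We answer these questions. **The contributions** are the following.

- **Sharp $L^2$ separations.** We prove matching upper and lower rates for single MoA neurons of both types. We also give MoA targets of constant width and gate scale $O(m)$ on which no input-independent layer of width $m$ does appreciably better than the zero function (Theorems 4.1 and 4.2).
- **A sharp width law.** Removing the gates multiplies the width by $\Theta((\lambda\log(1/\varepsilon))^r)$, with constants independent of the width and the dimension. The exponent $r$ ranges from $1$ to $27$ over the variants of [1] (Theorem 4.3).
- **Comparison of the two inclusions.** A fixed tanh FFN simulates LA with polylogarithmic overhead. For tanh- or sigmoid-gated MoA, the overhead is $\lambda^r$ up to logarithms (Theorem 4.4).

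## 2 Related Works

**Learnable and gated activations.** Learned combinations of activations appear in [2], and input-dependent choices of activation in [1, 3]. Queiruga [4] compares approximation orders of gated and ungated layers in one dimension. Arefin et al. [5] separate tied and untied gated blocks by tensor rank, and stress that exact separations need not survive approximation. *Here* the bounds concern approximation and hold for all activations at once.

**Ridge approximation.** Worst-case rates over Sobolev classes are due to Maiorov [6] for sums of ridge functions, and to Geuchen et al. [7] for multivariate ridge functions. See [8] for ReLU$^k$ networks on Besov classes. Such results do not bound the error for a prescribed target. Closest to our work, Oskolkov [9, 10] treats individual radial and harmonic functions on the disk and exploits coalescing directions. *Our upper bounds* use that device, while our lower bounds must also handle bivariate units and many neurons.

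**Lower-bound methods.** Eldan and Shamir [11] use the fact that a shallow network has its Fourier transform on finitely many lines, under a specially chosen input distribution. Daniely [12] uses polynomial approximation and bounds the weights. *We turn* the observation of [11] into an exact rank bound on the cube, in the spirit of Sylvester's catalecticant bound for sums of powers. No bound on the weights is needed.

**Rational approximation.** Theorem 4.4 combines exponentially clustered poles [13, 14], Feynman's parameter formula, and finite differences of an activation [15]. Tang and Townsend [16] use rational approximation to compare activation families.

## 3 Method

We recall the layers of [1], with scalar output and biases as in their theory, and enlarge the class of competitors.

**Notations.** Let $\Omega=[-1,1]^d$, $\bar x=(x,1)$ and $t_+=\mathrm{ReLU}(t)$. Put

$$\|f\|^2=2^{-d}\int_\Omega|f|^2,\qquad \operatorname{dist}(T,\mathcal C)=\inf_{f\in\mathcal C}\|T-f\|.$$

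The letters $c,C$ denote positive absolute constants that may change between occurrences. The Type-I dictionary is $\{\mathrm{ReLU},\mathrm{ReLU}^2,\mathrm{LeakyReLU},\mathrm{GELU},\mathrm{SiLU},\tanh\}$. The Type-II dictionary has the identity as an additional first element. We write $\sigma_p$ for their elements.

### 3.1 Input-Independent Layers

Set $\ell=1$ for Type I and $\ell=2$ for Type II, and define

$$\mathcal R_\ell^{(m)}=\Big\{x\mapsto\sum_{j=1}^mG_j(A_jx):\ A_j\in\mathbb R^{\ell\times d},\ G_j:\mathbb R^\ell\to\mathbb R\text{ Borel and locally bounded}\Big\}.$$

A fixed-activation or LA neuron is a function of $\ell$ affine forms. Hence $\mathcal R_\ell^{(m)}$ contains all such layers of width $m$, over any dictionary.

### 3.2 Mixture of Activations

A width-$n$ MoA layer has the form

$$T(x)=\sum_b\gamma_b(x)g_b(x),\qquad g_b(x)=\sum_{j=1}^na_j\,U_b(w_j^\top\bar x,v_j^\top\bar x).$$

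We call $g_b$ the *branch outputs* and $\gamma_b$ the *gates*. An *elementwise* gate is $\phi(u_b^\top\bar x)$ with $\phi\in\{\tanh,\mathrm{sigmoid}\}$. *Softmax* gates are the softmax of the logits $u_b^\top\bar x$. In bi-MoA, $\gamma_{pq}=\rho_p\rho'_q$ for two separate families of such gates. The *gate scale* is the largest $\ell^1$-norm of a gate vector $u$.

| Variant | $\ell$ | Branches | $U_b(y,z)$ | $r$, elementwise | $r$, softmax |
|---|---|---|---|---|---|
| Type-I MoA | 1 | $p$ | $\sigma_p(y)$ | 1 | 5 |
| one-MoA | 2 | $p$ | $\mathrm{SiLU}(y)\sigma_p(z)$ | 1 | 6 |
| bi-MoA | 2 | all $(p,q)$ | $\sigma_p(y)\sigma_q(z)$ | 2 | 12 |
| qd-MoA | 2 | $p\le q$ | $\sigma_p(y)\sigma_q(z)$ | 1 | 27 |

The number $r$ counts the linear forms on which one gate depends.

## 4 Theory

Lower bounds are stated in $L^2$. They therefore also hold in normalized $L^p$ for $p\ge2$, including the uniform norm.

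### 4.1 Expressive Separation for Type-I FFNs

**Function classes.** As in [1], $\mathcal F_{\rm LA}^{(m)}$ and $\mathcal F_{\rm MoA}^{(m)}$ are the Type-I LA and tanh-gated MoA layers of width $m$.

**Theorem 4.1 (Sharp separation for Type-I FFNs).** *Let $d\ge2$ and $m\ge1$.*

- *For $\lambda\ge1$ and $\phi\in\{\tanh,\mathrm{sigmoid}\}$, the target $T(x)=\phi(\lambda x_1)\mathrm{ReLU}(x_2)$ satisfies*
$$c\,m^{-2}e^{-Cm/\lambda}\le\operatorname{dist}(T,\mathcal R_1^{(m)})\le C\,m^{-2}e^{-cm/\lambda}.$$
- *For each $\delta>0$ there is a nonzero $T\in\mathcal F_{\rm MoA}^{(3)}$, of gate scale at most $C_\delta m$, with*
$$\operatorname{dist}(T,\mathcal R_1^{(m)})\ge(1-\delta)\|T\|.$$

For $\phi=\tanh$, the first target is the one used in [1]. Thus the inclusion $\mathcal F_{\rm LA}^{(m)}\subset\mathcal F_{\rm MoA}^{(m)}$ stays strict after taking $L^2$-closures, and no enlargement of the LA dictionary closes the gap. The proof is in Appendix A.2.

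**Main insight of the lower bound.** Convolve with $T$ on the trigonometric polynomials of degree $k$ in two variables. A ridge function gives an operator of rank $O(k)$, whatever its profile. The product of a gate and a ReLU gives $k^2$ singular values that can be bounded below explicitly. When $k$ is a large multiple of $m$, a width-$m$ layer misses half of them.

**Main insight of the upper bound.** A ridge function times a polynomial of degree less than $N$ in another direction is a limit of sums of $N$ ridge functions. Applying this to both factors leaves only the product of two polynomial approximation errors.

### 4.2 Expressive Separation for Type-II FFNs

**Function classes.** As in [1], $\mathcal G_{\rm MoA}^{(m)}$ is the class of tanh-gated qd-MoA layers of width $m$.

**Theorem 4.2 (Sharp separation for Type-II FFNs).** *Let $d\ge3$ and $m\ge1$.*

- *For $\lambda\ge1$ and $\phi\in\{\tanh,\mathrm{sigmoid}\}$, the target $T(x)=\phi(\lambda x_1)\mathrm{ReLU}(x_2)\mathrm{ReLU}(x_3)$ satisfies*
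$$c\,m^{-7/2}e^{-Cm/\lambda}\le\operatorname{dist}(T,\mathcal R_2^{(m)})\le C\,m^{-7/2}e^{-cm/\lambda}.$$
- *For each $\delta>0$ there is a nonzero $T\in\mathcal G_{\rm MoA}^{(9)}$, of gate scale at most $C_\delta m$, with*
$$\operatorname{dist}(T,\mathcal R_2^{(m)})\ge(1-\delta)\|T\|.$$

For $\phi=\tanh$ the first target lies in $\mathcal G_{\rm MoA}^{(1)}$. The exact separation in [1] holds already for $d=2$. Ours requires $d\ge3$, since in the plane $\mathcal R_2^{(1)}$ contains every continuous function. The proof is also in Appendix A.2.

### 4.3 The Width Cost of Removing the Gates

**Function classes.** Fix a variant and a gate from Section 3.2. Let $\mathcal M(n,\lambda)$ consist of its width-$n$ layers with gate scale at most $\lambda$ and $\|g_b\|\le1$ for all $b$. Define

$$W(n,\lambda,\varepsilon)=\min\big\{m:\operatorname{dist}(T,\mathcal R_\ell^{(m)})\le\varepsilon\text{ for all }T\in\mathcal M(n,\lambda)\big\}.$$

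**Theorem 4.3 (Sharp width law).** *Let $d\ge r+\ell+1$, $n\ge6^\ell$ and $\lambda\ge1$. For every $m\ge0$,*

$$\sup_{T\in\mathcal M(n,\lambda)}\operatorname{dist}(T,\mathcal R_\ell^{(m)})\ge c\Big(1+\frac mn\Big)^{-1/2}\exp\Big(-\frac C\lambda\Big(\frac mn\Big)^{1/r}\Big).\tag{1}$$

*There is an absolute $\varepsilon_0\in(0,\frac12)$ such that, for $0<\varepsilon\le\varepsilon_0\lambda^{-r}$,*

$$c\,n\Big(\lambda\log\frac1\varepsilon\Big)^r\le W(n,\lambda,\varepsilon)\le C\,n\Big(\lambda\log\frac1\varepsilon\Big)^r.\tag{2}$$

*The upper bound holds for all $d$ and $n$. For elementwise gates, the lower bound in (2) is witnessed by a target with weights at most $(n\lambda/\varepsilon)^C$.*

The theorem also separates MoA variants from each other. For instance, suppose the tanh-gated Type-I class $\mathcal M(n',\lambda)$ approximates every member of the softmax-gated class $\mathcal M(n,\lambda)$ within $\varepsilon/2$. Under the hypotheses for $r=5$, the two sides of (2) give $n'\ge cn(\lambda\log(1/\varepsilon))^4$.

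**Main insight.** If a gate and a branch output use different coordinates, their singular values multiply. A suitable branch of width $n$ has of order $nk^\ell$ large singular values. The gate has of order $(\lambda\log(1/\varepsilon))^r$ that matter at accuracy $\varepsilon$. Each competing neuron accounts for only $O(k^\ell)$ of the products. Appendix A.3 gives the proof.

### 4.4 Simulation with One Fixed Activation

The preceding upper bounds use freely chosen activations. For elementwise gates, this freedom is worth only logarithmic factors. By a *tanh FFN* we mean a layer with units $\tanh(w^\top\bar x)$ for Type I, and $\tanh(w^\top\bar x)\tanh(v^\top\bar x)$ for Type II.

**Theorem 4.4 (Fixed-activation simulation).** *Let $B\ge2$, $\lambda\ge1$ and $0<\varepsilon\le\frac12$. Let $T$ be a width-$n$ MoA layer with elementwise gates of scale at most $\lambda$. Assume that $\sum_j|a_j|$, $\|w_j\|_1$ and $\|v_j\|_1$ are at most $B$. Then a tanh FFN of the same type and of width at most*

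$$C\,n\lambda^r\log^{8\ell}(B\lambda/\varepsilon)$$

*approximates $T$ within $\varepsilon$ uniformly on $\Omega$. The same holds with $\lambda=1$ for an LA layer whose mixing coefficients are also bounded by $B$.*

Together with Theorem 4.3, this shows that for targets with polynomially bounded weights, $n\lambda^r$ is the correct width up to logarithms within the fixed-activation and LA classes of [1] themselves. The proof is in Appendix A.4.

## 5 Conclusion

The advantage of MoA persists under squared loss, survives every choice of input-independent activations, and accumulates linearly over neurons. Its size is governed by the gate scale and by the number of linear forms that one gate reads. For bounded gate scale, the overhead is only polylogarithmic in $1/\varepsilon$.

We have not matched the constants in the exponents, and we prove no $L^2$ lower bound between fixed activations and LA. Our upper bounds use large cancelling coefficients. All results concern approximation and make no claim about training.

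## References

1. M. Wang, J. Wang, Y. Xia, K. Shen, S. Zhong. More expressive feedforward layers: Part I. Token-adaptive mixing of activations. arXiv:2605.26647, 2026.
2. F. Manessi, A. Rozza. Learning combinations of activation functions. ICPR, 2018.
3. D. N. Medeiros. PolyGLU: State-conditional activation routing in Transformer feed-forward networks. arXiv:2603.13347, 2026.
4. A. F. Queiruga. Divine benevolence is an $x^2$: GLUs scale asymptotically faster than MLPs. arXiv:2602.14495, 2026.
5. M. R. Arefin, F. Heidari, I. Rish, G. Rabusseau. CP-MLPs: A tensor-rank theory of tied and untied MLP blocks. arXiv:2611.13647, 2026.
6. V. E. Maiorov. On best approximation by ridge functions. J. Approx. Theory 99, 1999.
7. P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.
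8. Y. Wang. Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418, 2026.
9. K. I. Oskolkov. Ridge approximation, Chebyshev–Fourier analysis and optimal quadrature formulas. Proc. Steklov Inst. Math. 219, 1997.
10. K. I. Oskolkov. Linear and nonlinear methods of relief approximation. J. Math. Sci. 155, 2008.
11. R. Eldan, O. Shamir. The power of depth for feedforward neural networks. COLT, 2016.
12. A. Daniely. Depth separation for neural networks. COLT, 2017.
13. D. J. Newman. Rational approximation to $|x|$. Michigan Math. J. 11, 1964.
14. A. Gopal, L. N. Trefethen. Solving Laplace problems with corner singularities via rational functions. SIAM J. Numer. Anal. 57, 2019.
15. H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. Neural Comput. 8, 1996.
16. M. Tang, A. Townsend. Rational neural networks have expressivity advantages. arXiv:2602.12390, 2026.
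17. H. J. Malik, B. Abraham. Multivariate logistic distributions. Ann. Statist. 1, 1973.

## Appendix A: Proofs

**Additional Notations.** We write $\|\cdot\|_p$ for unnormalized Lebesgue norms, $\hat h(\xi)=\int h(y)e^{-2\pi\mathrm i\xi\cdot y}dy$, and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The hat function

$$\Lambda(t)=(t+1)_+-2t_++(t-1)_+$$

has Fourier transform $\operatorname{sinc}^2$.

Let $Q=[-\frac12,\frac12]^d$, with the dimension taken from context. Functions on $Q$ are extended by zero. Put $e_j(y)=e^{2\pi\mathrm ij\cdot y}$ on $Q$ and $\mathcal T_k=\operatorname{span}\{e_j:j\in\mathbb Z^d,\ |j|_\infty\le k\}$. For $f\in L^2(\Omega)$, define an operator on $L^2(Q)$ by

$$(\mathsf C_fh)(x)=\int_Qf(x-y)h(y)\,dy,$$

and let $\mathsf C_{f,k}$ be its restriction to $\mathcal T_k$. Its Hilbert–Schmidt norm satisfies $\|\mathsf C_{f,k}\|_{\rm HS}^2\le\int_\Omega|f|^2$.

Singular values are denoted $s_1\ge s_2\ge\cdots$. We use three standard facts.

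- If $\|\mathsf Ah\|\ge a\|h\|$ on an $N$-dimensional subspace, then $s_N(\mathsf A)\ge a$.
- If $\operatorname{rank}\mathsf B\le R$, then $\|\mathsf A-\mathsf B\|_{\rm HS}^2\ge\sum_{j>R}s_j(\mathsf A)^2$ (Schmidt–Eckart–Young).
- A product $f(x)g(y)$ in disjoint variables has operator $\mathsf C_{f,k}\otimes\mathsf C_{g,k}$, whose singular values are the pairwise products.

Fixing some coordinates of a function in $\mathcal R_\ell^{(m)}$ gives a function of the same class in the remaining ones. By Fubini's theorem, we may therefore prove each lower bound in just the coordinates on which the target depends.

### A.1 Two Properties of Ridge Sums

**Lemma A.1 (Rank bound).** *If $F\in\mathcal R_\ell^{(m)}$, then $\operatorname{rank}\mathsf C_{F,k}\le m(2dk+1)^\ell$. Consequently, for $T\in L^2(\Omega)$,*

$$\int_\Omega|T-F|^2\ge\sum_{j>m(2dk+1)^\ell}s_j(\mathsf C_{T,k})^2.\tag{3}$$

*Proof.* It suffices to treat $F(x)=G(Ax)$. Let $\mu_h$ be the image of the measure $h(y)dy$ under $A$. Then $\mathsf C_Fh(x)=\int G(Ax-z)\,d\mu_h(z)$. So the rank is at most that of the map $h\mapsto\hat\mu_h$ on $\mathcal T_k$.

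Let $\alpha_1,\dots,\alpha_d\in\mathbb R^\ell$ be the columns of $A$. We have

$$\hat\mu_{e_j}(\zeta)=\prod_{i=1}^d\operatorname{sinc}(\alpha_i\cdot\zeta-j_i).$$

A factor with $\alpha_i=0$ is constant. Every other factor is a polynomial in $\zeta$ of degree $2k$ times

$$\frac{\sin(\pi\alpha_i\cdot\zeta)}{\prod_{|p|\le k}(\alpha_i\cdot\zeta-p)},$$

which does not depend on $j$. Thus every $\hat\mu_h$ is one fixed function times a polynomial of degree at most $2dk$ in $\ell$ variables. This proves the rank bound, and (3) follows from the Schmidt–Eckart–Young theorem. ∎

**Lemma A.2 (Polynomial gates).** *Let $t=(t_1,\dots,t_r)$ be linear forms in $x$, let $P$ have degree less than $N$ in each of $r$ variables, and let $g$ be a product of $\ell$ continuous ridge functions. Then $P(t)g$ is a uniform limit on $\Omega$ of elements of $\mathcal R_\ell^{(N^r)}$.*

*Proof.* First let $g=h(s)$ with $s=w^\top\bar x$. Let $H_a$ be an $a$-fold antiderivative of $h$, and put $\Delta_uH(s)=H(s+u)-H(s)$. For $\alpha\in\{0,\dots,N-1\}^r$, consider

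$$\delta^{-|\alpha|}\Delta_{\delta t_1}^{\alpha_1}\cdots\Delta_{\delta t_r}^{\alpha_r}H_{|\alpha|}(s).$$

This equals $t^\alpha$ times an average of $h$ over points within $\delta\sum_i\alpha_i|t_i|$ of $s$. Hence it tends uniformly to $t^\alpha h(s)$ as $\delta\to0$.

It is also a linear combination, with constant coefficients, of the functions $H_{|\alpha|}(s+\delta\beta\cdot t)$ with $\beta\in\{0,\dots,N-1\}^r$. Sum over the monomials of $P$ and collect the terms with the same $\beta$. This gives $N^r$ ridge functions. For $\ell=2$, multiply each of them by the second factor of $g$. ∎

### A.2 Proofs in Sections 4.1 and 4.2

#### A.2.1 The Rate for One Neuron

**Lemma A.3.** *Let $\gamma(t)=\phi(\lambda t)$ with $\phi\in\{\tanh,\mathrm{sigmoid}\}$. For $1\le N\le k$,*

$$s_N(\mathsf C_{\gamma,k})\ge\frac{e^{-4\pi^2N/\lambda}}{10N},\qquad s_N(\mathsf C_{\mathrm{ReLU},k})\ge(2\pi N)^{-2}.$$

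*Proof.* Let $h$ lie in the span of $\sin(2\pi jy)$, $1\le j\le N$, on $Q$. Its zero extension is in $H^1(\mathbb R)$, and $\|h'\|_2\le2\pi N\|h\|_2$. By Markov's inequality, at least $3/4$ of $\int|\hat h|^2$ comes from $|\xi|\le2N$. The derivatives $h'$ form an $N$-dimensional subspace of $\mathcal T_k$.

For the sigmoid, $\widehat{\gamma'}(\xi)=\pi\omega/\sinh(\pi\omega)$ with $\omega=2\pi\xi/\lambda$. Hence $\widehat{\gamma'}(\xi)\ge e^{-2\pi^2|\xi|/\lambda}$. The same bound holds for tanh, because $\tanh t=2\,\mathrm{sigmoid}(2t)-1$. Integration by parts gives

$$\langle\mathsf C_\gamma h',h\rangle=\int\widehat{\gamma'}\,|\hat h|^2\ge\tfrac34e^{-4\pi^2N/\lambda}\|h\|_2^2,\qquad\langle\mathsf C_{\mathrm{ReLU}}h',h'\rangle=-\|h\|_2^2.$$

Both claims follow from the Cauchy–Schwarz inequality and $\|h\|_2\ge\|h'\|_2/(2\pi N)$. ∎

**Proposition A.4.** *For $\ell\in\{1,2\}$, $\lambda\ge1$ and $T=\phi(\lambda x_1)\prod_{i=2}^{\ell+1}(x_i)_+$,*

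$$c\,m^{-(3\ell+1)/2}e^{-Cm/\lambda}\le\operatorname{dist}(T,\mathcal R_\ell^{(m)})\le C\,m^{-(3\ell+1)/2}e^{-cm/\lambda}.$$

*Proof. Lower bound.* Take $d=\ell+1$ and $N=k=98m$. By Lemma A.3, $\mathsf C_{T,k}$ has $k^{\ell+1}$ singular values of size at least $ck^{-1-2\ell}e^{-4\pi^2k/\lambda}$. Moreover,

$$m(2dk+1)^\ell\le49mk^\ell=\tfrac12k^{\ell+1}.$$

By (3), the squared error is at least $ck^{-1-3\ell}e^{-8\pi^2k/\lambda}$.

*Upper bound.* Put $f_1=\phi(\lambda\cdot)$, $f_i=\mathrm{ReLU}$ for $i>1$, and $\tau=1/(4\lambda)$. Then $\lambda\sinh\tau<\pi/8$. Also $|\phi'(z)|\le Ce^{-|\operatorname{Re}z|}$ for $|\operatorname{Im}z|\le\pi/8$.

Therefore $f_1(\cos\theta)$ is holomorphic for $|\operatorname{Im}\theta|\le\tau$. Its derivative there is bounded by $C\lambda e^{-\lambda|\cos\operatorname{Re}\theta|}$, whose integral over a period is at most $C$. Integrating by parts and shifting the contour bounds the $j$-th Chebyshev coefficient of $f_1$ by $Cj^{-1}e^{-\tau j}$. The Chebyshev coefficients of ReLU are $O(j^{-2})$.

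The Chebyshev truncations $P_i$ of degree less than $N$, with $P_i=0$ if $N=0$, thus satisfy

$$\|f_1-P_1\|\le C(N+1)^{-1/2}e^{-\tau N},\qquad\|f_i-P_i\|\le C(N+1)^{-3/2}\quad(i>1).$$

With $f_i$ and $P_i$ evaluated at $x_i$, we have the telescoping identity

$$T-\prod_i(f_i-P_i)=\sum_{i=1}^{\ell+1}P_i\prod_{j<i}(f_j-P_j)\prod_{j>i}f_j.$$

By Lemma A.2, the right side lies in the uniform closure of $\mathcal R_\ell^{((\ell+1)N)}$. Take $N=\lfloor m/(\ell+1)\rfloor$. The distance is then at most $\prod_i\|f_i-P_i\|$. ∎

#### A.2.2 Targets with Almost Maximal Error

Let $d=\ell+1$ and define

$$\psi(x)=\big(\tanh(1+x_1)+\tanh(1-x_1)\big)\prod_{i=2}^{d}\Lambda(x_i),\qquad T_\lambda(x)=\psi(\lambda x).$$

Note that $\psi\in L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$.

**Proposition A.5.** *For each $\delta>0$ there is an integer $C_\delta$ such that, for all $m\ge1$ and $\lambda=C_\delta m$, we have $\operatorname{dist}(T_\lambda,\mathcal R_\ell^{(m)})\ge(1-\delta)\|T_\lambda\|$.*

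*Proof.* Fix $\kappa\in(0,1)$ and an integer $A$, and put $k=A\lambda$. For $x\in(1-\kappa)Q$, the set $x-Q$ contains $\kappa Q$. Since $\psi$ is integrable,

$$\lambda^d|\mathsf C_{T_\lambda}e_j(x)|=|\hat\psi(j/\lambda)|+o(1)\qquad(\lambda\to\infty),$$

uniformly in $j$ and in such $x$. Convergence of Riemann sums gives

$$\lambda^d\|\mathsf C_{T_\lambda,k}\|_{\rm HS}^2\ge(1-\kappa)^d\int_{[-A,A]^d}|\hat\psi|^2-o(1).$$

By Young's inequality, every singular value is at most $\lambda^{-d}\|\psi\|_1$. So (3) implies, for every $F\in\mathcal R_\ell^{(m)}$,

$$\lambda^d\int_\Omega|T_\lambda-F|^2\ge(1-\kappa)^d\int_{[-A,A]^d}|\hat\psi|^2-o(1)-CA^\ell\frac m\lambda.$$

The $o(1)$ term does not depend on $m$. On the other hand, $\lambda^d\int_\Omega T_\lambda^2\le\|\hat\psi\|_2^2$. Choose $\kappa$ small, then $A$ large, and then $\lambda/m$ large. ∎

#### A.2.3 Proof of Theorems 4.1 and 4.2

The first statement of each theorem is Proposition A.4. For the second, by Proposition A.5 with $\delta/2$, it suffices to exhibit $T_\lambda$ as a uniform limit of MoA layers of width $3^\ell$ and gate scale $\lambda+1$.

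Expand each hat into three ReLUs, and implement each $t_+$ as $\sigma(Mt)/M$. This is exact for $\sigma=\mathrm{ReLU}$ and has error at most $1/M$ for $\sigma=\mathrm{SiLU}$. For Type I, give these two branches the gates $\tanh(1+\lambda x_1)$ and $\tanh(1-\lambda x_1)$. For Type II, give the same gates to $(\mathrm{ReLU},\mathrm{ReLU})$ and $(\mathrm{ReLU},\mathrm{SiLU})$. Set the other gate vectors to zero and let $M\to\infty$. ∎

### A.3 Proofs in Section 4.3

#### A.3.1 Singular Values of a Softmax Gate

The proof of Lemma A.3 used the positivity of a Fourier transform. For softmax gates we instead apply a differential operator that turns the gate into a strongly concentrated probability density.

**Lemma A.6.** *Let $\lambda\ge1$ and $\gamma(x)=(1+\sum_{i=1}^re^{-\lambda x_i})^{-1}$ on $\mathbb R^r$. For every $N\ge1$ and all sufficiently large $k$,*

$$s_{N^r}(\mathsf C_{\gamma,k})\ge cN^{-r}e^{-CN/\lambda}.$$

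*The constants in this lemma depend only on $r$.*

*Proof.* Since $\mathsf C_\gamma$ is compact, $s_j(\mathsf C_{\gamma,k})\to s_j(\mathsf C_\gamma)$ as $k\to\infty$. So it suffices to treat $\mathsf C_\gamma$. Put $J=\lceil N/\lambda\rceil\le N$ and $L=AJ$, where the positive integer $A=A(r)$ is chosen below.

*Step 1: a concentrated density.* Let $G_0,\dots,G_r$ be independent Gamma variables of shape $L$ and scale $1$. Let $p_L$ be the density of

$$X=\lambda^{-1}\big(\log(G_0/G_i)\big)_{i=1}^r.$$

For shape $1$, the distribution function of $X$ is $\mathbb E\exp(-G_0\sum_ie^{-\lambda x_i})=\gamma(x)$. This is the multivariate logistic law [17], and $p_1=\partial_1\cdots\partial_r\gamma$.

Put $\omega_i=2\pi\xi_i/\lambda$ for $i\ge1$ and $\omega_0=-\sum_{i\ge1}\omega_i$. Then

$$\hat p_L(\xi)=\prod_{i=0}^r\frac{\Gamma(L+\mathrm i\omega_i)}{\Gamma(L)}=\hat p_1(\xi)\prod_{i=0}^r\prod_{j=1}^{L-1}\Big(1+\frac{\mathrm i\omega_i}j\Big).$$

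Writing $\partial_0=-\sum_{i\ge1}\partial_i$, we obtain $p_L=D\gamma$ for

$$D=\partial_1\cdots\partial_r\prod_{i=0}^r\prod_{j=1}^{L-1}\Big(1+\frac{\partial_i}{\lambda j}\Big).$$

Since $|\Gamma(1+\mathrm i\omega)|^2=\pi\omega/\sinh(\pi\omega)\ge e^{-\pi|\omega|}$, we also have

$$|\hat p_L(\xi)|\ge|\hat p_1(\xi)|\ge e^{-2\pi^2|\xi|_1/\lambda}.\tag{4}$$

Fix $s\in(0,1)$ with $(1-s)(1+se^{1/8})=e^{c_0}>1$. As $\lambda\ge1$, Chernoff's bound gives

$$\mathbb P\big(|X|_\infty>\tfrac18\big)\le2r\,\mathbb P(G_0>e^{1/8}G_1)\le2re^{-c_0L}.\tag{5}$$

*Step 2: a mollifier.* Put $q=(r+1)L$ and $\delta=1/(4(r+1)AN)$, so that $q\delta=J/(4N)\le1/4$. Let $\chi$ be the $q$-fold convolution of the uniform density on $[-\delta/2,\delta/2]^r$. It is supported in $[-\frac18,\frac18]^r$, and $\|\partial^\alpha\chi\|_1\le(2/\delta)^{|\alpha|}$ for $|\alpha|<q$.

The operator $D$ has order $q-1$, and $2r/(\delta\lambda)\le8r(r+1)L$. Using $L^L/L!\le e^L$, we get

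$$\|D\chi\|_1\le\Big(\frac2\delta\Big)^r\prod_{j=1}^{L}\Big(1+\frac{8r(r+1)L}j\Big)^{r+1}\le(CAN)^re^{CL}.\tag{6}$$

For $|t|\le\frac12$ we have $\operatorname{sinc}t\ge e^{-|t|}$. So for $|\xi|_1\le2rN$,

$$\hat\chi(\xi)=\prod_i\operatorname{sinc}^q(\delta\xi_i)\ge e^{-q\delta|\xi|_1}\ge e^{-rJ/2}.$$

By (4), $|\hat p_L\hat\chi|\ge e^{-C_1J}$ on this set. The constant $C_1=(4\pi^2+\frac12)r$ does not depend on $A$.

*Step 3: test functions.* Let $H$ be the $N^r$-dimensional span of the functions

$$\prod_{i=1}^r\sin\big(2\pi j_i(x_i+\tfrac14)\big),\qquad1\le j_i\le N,$$

on $[-\frac14,\frac14]^r$, extended by zero. Each $h\in H$ has $\|\partial_ih\|_2\le2\pi N\|h\|_2$. Hence at least $3/4$ of $\int|\hat h|^2$ comes from $|\xi|_1\le2rN$.

Set $v=(D\chi)*h$. Then $v$ is supported in $Q$, and $\gamma*v=p_L*\chi*h$. By Step 2,

$$\|\gamma*v\|_{L^2(\mathbb R^r)}\ge\tfrac{\sqrt3}2e^{-C_1J}\|h\|_2.$$

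Since $\chi*h$ is supported in $[-\frac38,\frac38]^r$, only the part of $p_L$ with $|x|_\infty>\frac18$ contributes outside $Q$. By (5) and Young's inequality,

$$\|\gamma*v\|_{L^2(\mathbb R^r\setminus Q)}\le2re^{-c_0AJ}\|h\|_2.$$

Fix $A$ with $c_0A\ge C_1+\log(8r)$. Then $\|\mathsf C_\gamma v\|_2\ge\frac12e^{-C_1J}\|h\|_2$. In particular, $h\mapsto v$ is injective. By (6), $\|v\|_2\le CN^re^{CJ}\|h\|_2$. Thus $\|\mathsf C_\gamma v\|_2\ge cN^{-r}e^{-CJ}\|v\|_2$ on a space of dimension $N^r$. Finally, $J\le1+N/\lambda$. ∎

#### A.3.2 A Branch Output with Many Singular Values

For integers $\nu\ge1$ and $k\ge\nu^2$, define on $[-1,1]^{\ell+1}$

$$f(y)=\Big(\sum_{i=1}^\nu\Lambda\big(2k(y_1+\tfrac i\nu y_2)\big)\Big)\prod_{j=3}^{\ell+1}\Lambda(2ky_j),\qquad g=(k^\ell/\nu)^{1/2}f.$$

**Lemma A.7.** *We have $\|g\|\le\frac12$, and $\mathsf C_{g,k}$ has at least $c\nu k^\ell$ singular values of size at least $c(\nu k^\ell)^{-1/2}$.*

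*Proof.* We bound the Hilbert–Schmidt norm, the rank and the trace associated with $f$.

On $[-1,1]^2$, each squared hat has integral at most $2/(3k)$. A product of two different hats has integral at most $\nu/(4k^2)$, by a linear change of variables. Also $\int\Lambda(2kt)^2dt=1/(3k)$. As $k\ge\nu^2$,

$$\sum_js_j(\mathsf C_{f,k})^2\le\int f^2\le\nu k^{-\ell}.\tag{7}$$

In particular, $\|g\|\le2^{-(\ell+1)/2}\le\frac12$.

Lemma A.1 in the plane bounds the rank for the first factor by $\nu(4k+1)$. The factor in $y_3$, if present, has rank at most $2k+1$. So $\operatorname{rank}\mathsf C_{f,k}\le\nu(5k)^\ell$.

For one planar hat with slope $\theta\in[0,1]$, Fourier inversion gives

$$\sum_{|j|_\infty\le k}\langle\mathsf Ce_j,e_j\rangle=\frac1{2k}\int\operatorname{sinc}^2\Big(\frac\xi{2k}\Big)\sum_{|j_1|\le k}\operatorname{sinc}^2(\xi-j_1)\sum_{|j_2|\le k}\operatorname{sinc}^2(\theta\xi-j_2)\,d\xi.$$

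For $|\xi|\le k$, each of the three factors is at least $(2/\pi)^2$. So this trace is at least $(2/\pi)^6>1/16$. The same computation without the last factor handles the hat in $y_3$. The sum of the singular values dominates the trace, so

$$\sum_js_j(\mathsf C_{f,k})\ge16^{-\ell}\nu.$$

By the rank bound, the singular values below $\frac12(80k)^{-\ell}$ sum to at most $\frac12 16^{-\ell}\nu$. By (7) and the Cauchy–Schwarz inequality, there are at least $\frac14256^{-\ell}\nu k^\ell$ others. Rescaling from $f$ to $g$ finishes the proof. ∎

Let $b_*$ be the branch in which every activation chosen from the dictionary is $\mathrm{ReLU}^2$.

**Lemma A.8 (Isolating a branch).** *In each variant and for each $M\ge1$, there are at most $6^\ell\nu$ neurons, with weights at most $C(kM)^C$, such that on $\Omega$*

$$|g_{b_*}-g|\le Ck^C/M,\qquad|g_b|\le Ck^C/M\quad(b\ne b_*).$$

*Proof.* Expand $g$ into $3^\ell\nu$ products of $\ell$ ReLUs. Their arguments are bounded by $4k+1$. Replace each $t_+$ by

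$$\frac{\sigma(Mt+1)-\sigma(Mt)}{2M},$$

where $\sigma$ is the activation that the branch applies to that factor. For $\sigma=\mathrm{ReLU}^2$ this equals $\int_0^1(t+s/M)_+ds$, which is within $1/M$ of $t_+$. All other activations in the dictionary are Lipschitz and give $O(1/M)$. In one-MoA, use $\mathrm{SiLU}(Mt)/M$ for the first factor instead. Multiplying out gives at most $6^\ell\nu$ neurons, whose weights do not depend on the branch. ∎

#### A.3.3 Proof of Theorem 4.3

*Proof of (1).* We may take $d=r+\ell+1$. Write the input as $(x,y)\in\mathbb R^r\times\mathbb R^{\ell+1}$, and choose the gate $\gamma=\gamma_{b_*}$ as follows.

- For an elementwise gate, use $\phi(\lambda x_1)$ and set the other gate vectors to zero.
- For a softmax gate, give $b_*$ the logit $0$ and the other branches the logits $-\lambda x_i$.
- For bi-MoA, do this for each of the two gate families, in disjoint sets of coordinates.

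By Lemmas A.3 and A.6 and the tensor product rule, for all large $k$,

$$s_{N^r}(\mathsf C_{\gamma,k})\ge cN^{-r}e^{-CN/\lambda}.$$

For elementwise gates, $k\ge N$ suffices.

Let $\nu=\lfloor n/6^\ell\rfloor\ge n/72$, require also $k\ge\nu^2$, and put $T_0=\gamma(x)g(y)$. By Lemma A.7, $\mathsf C_{T_0,k}$ has at least $c\nu k^\ell N^r$ singular values of size at least

$$c(\nu k^\ell)^{-1/2}N^{-r}e^{-CN/\lambda}.$$

Choose $N=\lceil C_2(1+m/n)^{1/r}\rceil$, with $C_2$ so large that this number of singular values is at least $2m(2dk+1)^\ell$. This choice does not depend on $k$. Then (3) gives

$$\operatorname{dist}(T_0,\mathcal R_\ell^{(m)})\ge cN^{-r/2}e^{-CN/\lambda}.\tag{8}$$

All gates are bounded by $1$ and $\|g\|\le\frac12$. So Lemma A.8 shows that $T_0$ is a uniform limit of members of $\mathcal M(n,\lambda)$. This proves (1).

*Lower bound in (2).* Put $t=(m/n)^{1/r}/\lambda$. Since $1+m/n\le\lambda^re^{rt}$, the right side of (8) is at least $c_3\lambda^{-r/2}e^{-C_3t}$. Take

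$$m=\Big\lfloor n\Big(\frac{\lambda\log(1/\varepsilon)}{2C_3}\Big)^r\Big\rfloor.$$

Then $e^{-C_3t}\ge\varepsilon^{1/2}$, and by hypothesis $\lambda^{-r/2}\ge(\varepsilon/\varepsilon_0)^{1/2}$. For small $\varepsilon_0$, the distance in (8) is therefore at least $3\varepsilon$. Any member of $\mathcal M(n,\lambda)$ within $\varepsilon$ of $T_0$ shows that $W\ge m+1$.

For elementwise gates we may take $k=\max(N,\nu^2)$ and $M=Ck^C/\varepsilon$ in Lemma A.8. This gives the stated bound on the weights.

*Upper bound in (2).* Each gate is a function of $r$ linear forms $t_i$ with $|t_i|\le1$ on $\Omega$. Indeed, an elementwise logit has the form $\lambda t_i+\beta_i$, and a difference of softmax logits has the form $2\lambda t_i+\beta_i$.

If all $|\operatorname{Im}z_j|\le\pi/4$, then $|\sum_je^{z_j}|\ge2^{-1/2}\sum_j|e^{z_j}|$. So softmax is holomorphic and bounded by $\sqrt2$ there. This covers the sigmoid, and hence tanh. Every gate is thus holomorphic and bounded by $16$ for $|\operatorname{Im}t_i|\le\pi/(8\lambda)$.

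Substitute $t_i=\cos\theta_i$ and shift each contour by $\tau=1/(4\lambda)$. The Chebyshev coefficient of index $\alpha$ is then at most $Ce^{-\tau|\alpha|}$. The truncation $P_b$ of degree less than $N$ in each variable satisfies

$$|\gamma_b-P_b|\le C\lambda^re^{-N/(4\lambda)}\quad\text{on }\Omega.$$

There are at most $49$ branches and $\|g_b\|\le1$, so

$$\Big\|T-\sum_bP_bg_b\Big\|\le C\lambda^re^{-N/(4\lambda)}.$$

By Lemma A.2, $\sum_bP_bg_b$ lies in the uniform closure of $\mathcal R_\ell^{(49nN^r)}$. Since $\lambda^r\le1/\varepsilon$, taking $N=\lceil C\lambda\log(1/\varepsilon)\rceil$ makes the error at most $\varepsilon$. ∎

### A.4 Proofs in Section 4.4

#### A.4.1 Simulation of One Gated Activation

**Lemma A.9 (Interpolation).** *Let $I\subset\mathbb C$ be a segment with $P\ge2$ equispaced nodes $z_j$, including its endpoints, and let $l_j$ be the Lagrange polynomials. If $F$ is holomorphic and bounded by $M$ within distance $2|I|$ of $I$, then on $I$*

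$$\Big|F-\sum_jF(z_j)l_j\Big|\le M2^{-P},\qquad\sum_j|l_j|\le(2e)^P.$$

*Proof.* The error is at most $|I|^P\max_I|F^{(P)}|/P!$, and Cauchy's estimate gives the first bound. The second follows by summing $|l_j|\le(P-1)^{P-1}/((j-1)!(P-j)!)$. ∎

**Proposition A.10.** *Let $L\ge1$ and $1\le\lambda\le e^L$. Let $\phi\in\{\tanh,\mathrm{sigmoid}\}$, and let $\sigma$ belong to either dictionary. On $|s|\le\lambda$, $|t|\le e^L$, the function $\phi(s)\sigma(t)$ is within $e^{-L}$ of a Type-I tanh FFN in $(s,t)$ of width $O(\lambda L^8)$.*

*Proof.* Each step below reaches accuracy $e^{-KL}$ for any prescribed constant $K$. Steps 1 and 2 produce coefficients of total modulus $e^{O(L)}$. Choosing the three constants $K$ in order therefore makes the total error at most $e^{-L}$. Outer coefficients may be complex, since we can take the real part at the end.

*Step 1: partial fractions.* Let $S_\delta=\{z:|\operatorname{Im}z|\le(\delta+|\operatorname{Re}z|)/2\}$. The functions tanh and sigmoid are holomorphic and bounded on $S_1$. So is the Gaussian distribution function $\Phi$, because $|\Phi(x+\mathrm iy)-\Phi(x)|\le|y|e^{(y^2-x^2)/2}$.

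For $a=1,2$ and $\delta\le1$, the function $t^a\,\mathrm{sigmoid}(t/\delta)$ is within $\delta$ of $t_+^a$. So we may replace $\sigma$ by a function $f$ that is holomorphic on $S_\delta$ and satisfies $|f(z)|\le C(1+|z|^2)$ there, with $\log(1/\delta)=O(L)$. For $f=\phi$ we use $\delta=1$.

Replace $f$ by $f(z)e^{-z^2/R}$, with $R=e^{O(L)}$ large. On the real interval in question, this changes $f$ by $O(e^{4L}/R)$. Apply Cauchy's formula on $S_\delta\cap\{|\operatorname{Re}z|\le R\}$. Since $\operatorname{Re}z^2\ge((\operatorname{Re}z)^2-1)/2$ there, the vertical sides contribute $O(R^2e^{-R/2})$.

Split the rest of the boundary into $O(\log(R/\delta))=O(L)$ segments $I$, each of length at most a quarter of its distance from $\mathbb R$. For real $t$, the kernel $z\mapsto1/(z-t)$ is bounded by $4/\delta$ within distance $2|I|$ of $I$. Interpolate it with $O(L)$ nodes per segment by Lemma A.9, and integrate. This gives a combination of $O(L^2)$ kernels $1/(z_j-t)$ with $z_j\in\partial S_\delta$.

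For $z_j=x+\mathrm iy$, such a kernel equals $y^{-1}\big((x-t)/y+\mathrm i\big)^{-1}$. Hence $\phi(s)\sigma(t)$ is approximated by a combination of $O(L^4)$ functions

$$\frac1{(X+\mathrm i)(Y+\mathrm i)},$$

where $X$ is real and affine in $s$, and $Y$ is real and affine in $t$. Because $\delta=1$ for the gate, $|X|\le2+2\lambda\le4\lambda$.

*Step 2: from products to ridge functions.* Put $Z(\theta)=X+\mathrm i+\theta(Y+\mathrm i)$. Feynman's formula reads

$$\frac1{(X+\mathrm i)(Y+\mathrm i)}=\int_0^\infty\frac{d\theta}{Z(\theta)^2}.$$

Since $|Z(\theta)|\ge1+\theta$, truncating the integral to $[\zeta,1/\zeta]$ costs at most $2\zeta$. We take $\log(1/\zeta)=O(L)$.

For real $\theta>0$ we have $|\theta(Y+\mathrm i)|\le|Z(\theta)|+5\lambda\le6\lambda|Z(\theta)|$. So every complex $\theta'$ with $|\theta'-\theta|\le\theta/(12\lambda)$ satisfies $|Z(\theta')|\ge\frac12$.

Split $[\zeta,1/\zeta]$ into $O(\lambda L)$ intervals whose endpoints have ratio at most $1+1/(24\lambda)$. Apply Lemma A.9 to $Z^{-2}$ with $O(L)$ nodes on each, and integrate. The nodes are real, and neither they nor the weights depend on $(s,t)$. We obtain a combination of $O(\lambda L^2)$ functions $(V+\mathrm i)^{-2}$, where $V=(X+\theta_jY)/(1+\theta_j)$ is real and affine in $(s,t)$.

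*Step 3: from ridge functions to tanh neurons.* Iterating the identity $4\operatorname{csch}^2u=\operatorname{csch}^2(u/2)-\operatorname{sech}^2(u/2)$ gives

$$u^{-2}=\operatorname{csch}^2u+\sum_{j\ge1}4^{-j}\operatorname{sech}^2(2^{-j}u).$$

Take $u=\pi(V+\mathrm i)/2$. The first term equals $\tanh^2(\pi V/2)-1$. With $\beta=2^{-j-1}\pi\le\pi/4$ and $v=\tanh(\beta V)$, we have

$$\operatorname{sech}^2(2^{-j}u)=\frac{1-v^2}{(\cos\beta+\mathrm iv\sin\beta)^2}.$$

As a function of $v$, this is holomorphic and bounded on $\{|v|\le2,\ |\operatorname{Im}v|\le\frac12\}$, uniformly in $j$. We may therefore keep $O(L)$ terms of the series and replace each by its Chebyshev truncation in $v$ of degree $P=O(L)$.

The $p$-th derivative of tanh is a polynomial in tanh of degree exactly $p+1$. So a polynomial of degree $P$ in $\tanh(\beta V)$ is a combination of $1$ and $\tanh^{(p)}(\beta V)$ for $p<P$. By finite differences in the bias, it is a uniform limit of tanh networks with $P+1$ neurons. Hence $O(L^2)$ neurons suffice for $(V+\mathrm i)^{-2}$.

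The total width is $O(L^4)\cdot O(\lambda L^2)\cdot O(L^2)$. ∎

#### A.4.2 Proof of Theorem 4.4

Take $L=C\log(B\lambda/\varepsilon)$. The layer is a sum of at most $49n$ terms, with total coefficient mass $O(B)$ for MoA and $O(B^2)$ for LA. Each term is a product of $\ell$ factors of size $O(B^2)$. For MoA, $r$ of these factors have the form $\phi(s)\sigma(t)$ with $|s|\le\lambda$ and $|t|\le B$, and the others have the form $\sigma(t)$. For LA, all factors have the second form.

Proposition A.10 approximates a gated factor with $O(\lambda L^8)$ neurons. Applied with $s=\lambda=1$, it approximates an ungated factor with $O(L^8)$ neurons. The product of two Type-I tanh FFNs of widths $m_1$ and $m_2$ is a Type-II tanh FFN of width $m_1m_2$.

Summing over the terms gives width $O(n\lambda^rL^{8\ell})$ and uniform error $O(B^4e^{-L})$. This error is at most $\varepsilon$ when the constant in $L$ is large enough. ∎
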